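# Asymptotically optimal prior-free mechanisms without envy for multidimensional types

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who learns the type distribution from traders' own reports usually gives up either strategy-proofness or envy-freeness. The clock auction of Loertscher and Marx (2020) keeps both and is asymptotically optimal, but it requires one good, single-unit traders, and a regularity condition. We show that regularity is unnecessary when types have two or more dimensions. We assume linear payoffs, bounded types, convex outcome sets (lotteries or divisible goods), and an interiority condition. We construct a prior-free sealed-bid mechanism that is exactly strategy-proof, envy-free, individually rational, and feasible at every profile. It is asymptotically Bayesian optimal whenever types are drawn independently from group-specific distributions with densities. The corresponding statement for one-dimensional types is false, even with lotteries. The construction also gives exactly strategy-proof and envy-free approximations of the Hylland–Zeckhauser pseudo-market with three or more kinds of objects.

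*JEL classification:* D44; D47; D63; D82

*Keywords:* Asymptotic optimality; Envy-freeness; Multidimensional screening; Martingales

## 1. Introduction

Strategy-proofness and envy-freeness are natural demands on a market institution. The first relieves traders of forming beliefs about each other. The second guarantees that no trader would rather have the deal given to a comparable trader. Public agencies are often required to offer such equal treatment, and private platforms want to be able to promise it.

The two properties conflict when the designer must learn the type distribution from the participants. If every report enters an estimate that sets common prices, then each trader influences its own price. If each trader's price is estimated from the other reports, then different traders face different prices. Loertscher and Marx (2020) resolve the conflict with a clock auction that estimates virtual types from the traders who have dropped out. With one good, single-unit traders, and regular distributions, those traders reveal where the optimum lies. With irregular distributions or several goods, the optimum generally depends on the types of those who do trade.

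In this paper, we show that the conflict disappears in large markets once types have at least two dimensions. We consider linear payoffs, bounded types, and convex outcome sets that satisfy an interiority condition. This includes two-sided markets with several goods or multi-unit traders. Our main result, Theorem 1, constructs a prior-free mechanism that is strategy-proof, envy-free, individually rational, and feasible at every profile and every market size. If types are drawn independently from group-specific distributions with densities, its loss per trader relative to the Bayesian optimal mechanism goes to zero. The densities need not be regular, smooth, or bounded, and a trader's values for different goods may be correlated.

The restriction on dimension is necessary. In the one-good market of Loertscher and Marx, without regularity, no mechanism with these properties can guarantee more than $15/16$ of the optimal profit in the limit (Proposition 1). Multidimensional types, which usually make mechanism design harder, are what make this problem solvable.

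The idea is to set the terms for type $x$ using an estimate that ignores all reports *near* $x$. No trader then affects its own terms, and everyone faces the same schedule. The difficulty is that the estimate now varies with $x$, whereas incentive compatibility requires payoffs to be convex in $x$. We show that the required convexity can be had at negligible cost, provided that no martingale with bounded variance passes near a substantial part of the type space. On a line, a martingale sweeps out an interval. In the plane, its path has zero area.

This paper contributes to the literature on prior-free mechanisms. The mechanisms of Goldberg et al. (2001), Baliga and Vohra (2003), Segal (2003), and, for multidimensional types, Balcan et al. (2008) are strategy-proof but not envy-free. Devanur et al. (2015) use envy-free outcomes as a benchmark. Goldberg and Hartline (2003) show that no truthful envy-free auction for a digital good has a constant worst-case competitive ratio, and they obtain positive results by letting either property fail with small probability. Proposition 1 is in the spirit of their impossibility result, but it concerns samples from fixed densities and permits lotteries. When the goal is efficiency, the two properties are compatible under unit demand (Leonard, 1983), but Cohen et al. (2011) obtain impossibility results for richer valuations.

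We also contribute to the literature on large markets. Azevedo and Budish (2019) show that envy-freeness implies an approximate form of strategy-proofness. The closest precursor in generality is Hashimoto (2018), who approximates mechanisms for continuum economies with exact incentive compatibility and feasibility, but with only approximate envy-freeness. In combinatorial assignment, Nguyen et al. (2025) obtain strategy-proofness with high probability, and Echenique et al. (2026) obtain approximate versions of both properties. To our knowledge, no earlier result attains the Bayesian optimum for unknown multidimensional distributions with both properties holding exactly.

Several of our tools are borrowed. Nissim et al. (2012) absorb a trader's small influence on a mechanism by mixing in a strictly truthful one. McSherry and Talwar (2007) use exponential weights to choose prices. The description of convexity constraints by martingales is familiar from Aumann and Hart (1986). Our lemma on planar martingales builds on Lévy's theorem that planar Brownian motion has zero area; Angel et al. (2023) prove a related bound for a particular lattice martingale.

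Section 2 gives the setup and the one-dimensional impossibility result. Section 3 constructs the mechanism and discusses its limitations. Section 4 extends the analysis to assignment without money, and Section 5 concludes. Longer proofs are in Appendix A.

## 2. Setup

There are $n$ traders, divided into finitely many observable groups, such as buyers and sellers. Trader $i$ belongs to group $g(i)$. Group $g$ has population share $\pi_g>0$, which stays fixed as the market is replicated.

Each trader has a private type in a compact set $T\subseteq[0,1]^d$, and $\mathbf v=(v_1,\dots,v_n)$ denotes a profile of types. An *outcome* for a trader is a pair $o=(a,t)\in\mathbb R^d\times\mathbb R$, consisting of an allocation and a payment. It gives type $x$ the payoff $x\cdot a-t$.

A mechanism is a Borel map from profiles to outcomes $o_i(\mathbf v)=(a_i(\mathbf v),t_i(\mathbf v))$. It is *feasible* if, at every profile,
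$$o_i(\mathbf v)\in O_{g(i)}\ \text{ for all } i\qquad\text{and}\qquad \frac1n\sum_i o_i(\mathbf v)\in Z .$$
Each $O_g$ is compact and convex, and $Z$ is closed and convex. All these sets contain the no-trade outcome $0$.

The designer's objective is $\sum_i\varphi_{g(i)}(v_i,o_i)$, where $\varphi_g$ is continuous, is concave in $o$, and satisfies $\varphi_g(x,0)=0$. An example is the Ramsey objective $\alpha t+(1-\alpha)x\cdot a$ with $\alpha\in[0,1]$, which is profit when $\alpha=1$.

We maintain the following *interiority condition*: there are outcomes $o_g^0=(a^0_g,t^0_g)$ such that
$$o_g^0\in\operatorname{int}O_g,\qquad z^0\equiv\sum_g\pi_go_g^0\in\operatorname{int}Z,\qquad x\cdot a_g^0-t_g^0\ge0\ \text{ for all }x\in T. \tag{1}$$
Norms are Euclidean. Let $R\ge1$ bound $|o|$, $|x\cdot a-t|$, and $|\varphi_g(x,o)|$ on every $T\times O_g$. Let $\rho\in(0,1)$ be such that the closed balls of radius $\rho$ around $o_g^0$ and $z^0$ lie in $O_g$ and $Z$, respectively.

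**Two-sided markets.** In the leading example, buyers' allocations lie in $A_B\subseteq[0,1]^d$ and sellers' allocations lie in $A_S\subseteq[-1,0]^d$. Both sets are compact and convex, contain $0$, and have nonempty interior. We set
$$O_g=A_g\times[-2d,2d],\qquad Z=\{(a,t):\Gamma a\le0\},$$
where $\Gamma$ is a nonnegative matrix without zero rows that converts allocations into quantities of physical goods. With $d$ distinct goods, $\Gamma$ is the identity. With one good and traders who have $d$ marginal values or costs, $\Gamma=(1,\dots,1)$. Condition (1) holds: each seller supplies an interior allocation and is paid $d$, and each buyer receives a small interior allocation for free.

For indivisible goods, allocations are vectors of probabilities, and payoffs, envy, and feasibility refer to these lotteries. With distinct goods and additive or unit-demand traders, every feasible outcome is a lottery over feasible deterministic allocations (Budish et al., 2013).

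### 2.1. Bayesian optimality

Traders draw their types independently, those in group $g$ from a distribution $F_g$ with a Lebesgue density $f_g$ on $\mathbb R^d$. Write $F=(F_g)$. Let $\mathrm{OPT}_n(F)$ be the supremum of the expected objective over feasible mechanisms that are Bayesian incentive compatible and interim individually rational. This benchmark may use knowledge of $F$ and need not be envy-free.

In the leading example with a Ramsey objective, the bound on payments does not affect the benchmark. One can replace payments by their interim expectations and raise them until the worst-off type has payoff zero. They then lie in $[-2d,2d]$.

A *menu* is a collection $K=(K_g)$ of compact sets with $0\in K_g\subseteq O_g$. Let
$$u_g^K(x)=\max_{(a,t)\in K_g}(x\cdot a-t),$$
and let $o_g^K(x)=(a_g^K(x),t_g^K(x))$ be the lexicographically smallest maximizer. The function $u_g^K$ is nonnegative, convex, and $R$-Lipschitz. The allocation of any maximizer is a subgradient of it, so the maximizer is unique for almost every $x$. Define
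$$z(K,F)=\sum_g\pi_g\int o_g^K\,dF_g,\qquad s(K,F)=\sum_g\pi_g\int\varphi_g(x,o_g^K(x))\,dF_g(x),$$
and
$$V(F)=\sup\{s(K,F):z(K,F)\in Z\}.$$

**Lemma 1.** *(a) For all $n$, $\mathrm{OPT}_n(F)\le nV(F)$.*

*(b) There is a list of finite menus $K^1,K^2,\dots$, independent of $F$, with the following property. For every $F$ with densities and every $\delta>0$, some $m$ satisfies $z(K^m,F)\in\operatorname{int}Z$ and $s(K^m,F)>V(F)-\delta$.*

*Proof.* See Appendix A.

### 2.2. Asymptotic optimality

Let $U_i(\mathbf v)=v_i\cdot a_i(\mathbf v)-t_i(\mathbf v)$. We call a mechanism *admissible* if it is feasible and has the following properties at every profile:

- *Strategy-proofness:* $U_i(x,\mathbf v_{-i})\ge x\cdot a_i(\mathbf v)-t_i(\mathbf v)$ for all $i$ and all $x\in T$.
- *Envy-freeness:* $U_j(\mathbf v)\ge v_j\cdot a_i(\mathbf v)-t_i(\mathbf v)$ whenever $g(i)=g(j)$.
- *Individual rationality:* $U_i(\mathbf v)\ge0$ for all $i$.

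A sequence of mechanisms, one for each $n$, is *prior-free* if it does not depend on $F$. Let $\Pi_n(F)$ be its expected objective. The sequence is *asymptotically optimal at $F$* if $(\mathrm{OPT}_n(F)-\Pi_n(F))/n\to0$.

### 2.3. One-dimensional types

The market of Loertscher and Marx (2020) is the leading example with $d=1$, $A_B=[0,1]$, and $A_S=[-1,0]$. Their clock auction is admissible. The next result shows that no change of mechanism allows their distributional assumptions to be dropped.

**Proposition 1.** *Consider this market with $T=[0,1]$, equally many buyers and sellers, and the profit objective. For every $\gamma>0$, there are $F$ and $F'$ with continuous positive densities such that every prior-free sequence of admissible mechanisms satisfies*
$$\limsup_{n\to\infty}\ \min\left\{\frac{\Pi_n(F)}{\mathrm{OPT}_n(F)},\frac{\Pi_n(F')}{\mathrm{OPT}_n(F')}\right\}\le\frac{15}{16}+\gamma .$$

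*Proof.* See Appendix A.

The proof shows that raising the common value of a group of tied buyers cannot lower their payoff. On a line, all high-value buyers can be collected into one such group and moved upward together. Any rent that they earn under one distribution therefore follows them to the other.

## 3. Asymptotically optimal envy-free mechanisms

From now on, $d\ge2$. We first construct estimates that ignore nearby reports. We then use them to implement a data-dependent mixture of menus, and finally we choose the mixture.

### 3.1. Estimation that ignores nearby reports

A *walk* from $x$ is a martingale $X_0=x,X_1,\dots,X_J$ on a finite binary tree. At each node, the current position is the probability-weighted mean of the positions at the two successors. Step sizes and directions are unrestricted.

**Lemma 2.** *There is a function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that, for every walk in $\mathbb R^2$, the union of the disks of radius $r$ centered at $X_0,\dots,X_J$ has expected area at most*
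$$\omega(r)\left(1+\mathbb E|X_J-X_0|^2\right).$$

*Proof.* See Appendix A.

For $\varepsilon$ the reciprocal of an integer, partition $[0,1]^d$ into cubes of side $\varepsilon$, which we call *cells*. The data will be an array $y=(y_Q)$ with one vector $y_Q\in\mathbb R^k$ for each cell $Q$. Given $H>0$, let $\mathcal Y$ be the set of arrays with $|y_Q|\le H\varepsilon^d$ for all $Q$. Write $\bar y=\sum_Qy_Q$, so that $|\bar y|\le H$.

**Proposition 2.** *Let $d\ge2$ and $\eta>0$. Let $W:\mathbb R^k\to[0,1]$ be $L$-Lipschitz on the ball of radius $H$, and suppose that $2LH\omega(3\varepsilon)\le\eta$. Then there is a continuous function $\widehat W:\mathbb R^d\times\mathcal Y\to[0,1]$ such that:*

1. *$W(\bar y)-\eta\le\widehat W(x;y)\le W(\bar y)$ for all $x$ and $y$;*
2. *$\widehat W(x;y)+\eta|x|^2$ is convex in $x$;*
3. *$\widehat W(x;y)$ does not depend on $y_Q$ if $\operatorname{dist}(x,Q)<\varepsilon$.*

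*Proof.* For a set $\mathcal S$ of cells, let
$$W_{\mathcal S}(y)=\min\{W(\bar y'):y'\in\mathcal Y,\ y'_Q=y_Q\text{ for all }Q\notin\mathcal S\}.$$
This is the lowest value of $W$ consistent with the data outside $\mathcal S$. It is nonincreasing in $\mathcal S$. For a walk $X$, let $\mathcal S(X)$ be the random set of cells at distance less than $\varepsilon$ from some $X_j$. Define
$$\widehat W(x;y)=\inf_{\text{walks from }x}\ \mathbb E\left[W_{\mathcal S(X)}(y)+\eta|X_J-x|^2\right]. \tag{2}$$

Property 3 holds because every walk from $x$ includes the point $x$.

For property 2, the martingale property gives
$$\widehat W(x;y)+\eta|x|^2=\inf_{\text{walks from }x}\mathbb E\left[W_{\mathcal S(X)}(y)+\eta|X_J|^2\right].$$
Let $x=\theta x'+(1-\theta)x''$, and take any walks from $x'$ and $x''$. Form a walk from $x$ that steps to $x'$ or $x''$ with probabilities $\theta$ and $1-\theta$ and then follows the corresponding walk. The additional point $x$ can only enlarge $\mathcal S(X)$. The value of the new walk is therefore at most the weighted average of the two values. Taking infima proves convexity.

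The constant walk gives the upper bound in property 1. For the lower bound, changing the data in $\mathcal S$ moves $\bar y$ by at most $2H$ times the volume of the cells in $\mathcal S$. Project onto the first two coordinates. The cells in $\mathcal S(X)$ lie in the unit cube and project into the disks of radius $3\varepsilon$ around the projected walk. By Lemma 2,
$$\mathbb E\,W_{\mathcal S(X)}(y)\ge W(\bar y)-2LH\omega(3\varepsilon)\left(1+\mathbb E|X_J-x|^2\right).$$
Substituting into (2) gives $\widehat W\ge W(\bar y)-\eta$. Clearly $\widehat W\ge0$.

Finally, $W_{\mathcal S}$ is Lipschitz in $y$ uniformly in $\mathcal S$, so $\widehat W$ is Lipschitz in $y$ uniformly in $x$. It is continuous in $x$ by property 2, and hence jointly continuous. ∎

Call $p$ a *slope* of $\widehat W(\cdot\,;y)$ at $x$ if
$$\widehat W(x+h;y)\ge\widehat W(x;y)+p\cdot h-\eta|h|^2\quad\text{for all }h\in\mathbb R^d. \tag{3}$$
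Equivalently, $p+2\eta x$ is a subgradient of the convex function in property 2. Slopes therefore exist, and the set of slopes at $x$ is determined by the values of $\widehat W(\cdot\,;y)$ in any neighborhood of $x$. The slope of least norm is a Borel function of $(x,y)$. Taking $h=p/|p|$ in (3) and using property 1 shows that every slope satisfies $|p|\le2\eta$.

### 3.2. Implementing a mixture of menus

To apply Proposition 2, we limit the influence of crowded cells. Fix $M>0$ and bounded Borel functions $\psi_g:T\to\mathbb R^k$. If cell $Q$ contains $n_Q$ reports, give each trader $i$ in it the weight $\lambda_i=\min\{1,M\varepsilon^dn/n_Q\}$. Set
$$y_Q(\mathbf v)=\frac1n\sum_{i:\,v_i\in Q}\lambda_i\,\psi_{g(i)}(v_i).$$
Then $y(\mathbf v)\in\mathcal Y$ for $H=M\sup_{g,x}|\psi_g(x)|$.

Define $y(\mathbf v_{-i})\in\mathcal Y$ by the same formulas, omitting trader $i$ but keeping the number $n$. The arrays $y(\mathbf v)$ and $y(\mathbf v_{-i})$ differ only in the cell that contains $v_i$.

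Now take menus $K^1,\dots,K^N$, and abbreviate $u_g^{K^m}$ and $o_g^{K^m}$ by $u_g^m$ and $o_g^m=(a_g^m,t_g^m)$. Let $W_1,\dots,W_N:\mathbb R^k\to[0,1]$ be $L$-Lipschitz on the ball of radius $H$, with $\sum_mW_m\le1$. Write
$$w_m(\mathbf v)=W_m(\bar y(\mathbf v)),\qquad z_m(\mathbf v)=\frac1n\sum_io^m_{g(i)}(v_i).$$
Offering menu $m$ with probability $w_m(\mathbf v)$ would be envy-free, but traders could manipulate the probabilities. The next result removes the manipulation with a uniformly small change in outcomes and without creating envy.

**Proposition 3.** *Let $d\ge2$ and $\kappa\in(0,1)$. Suppose that, for every $n$, $\varepsilon$, and $\mathbf v$, $w_m(\mathbf v)>0$ implies $z_m(\mathbf v)\in Z$. Then there is a cell size $\varepsilon$, depending only on $N,L,H,\kappa,R,\rho$, and $d$, such that for every $n$ some admissible mechanism satisfies*
$$\Big|o_i(\mathbf v)-\sum_mw_m(\mathbf v)\,o^m_{g(i)}(v_i)\Big|\le3R\kappa\quad\text{for all }i\text{ and }\mathbf v. \tag{4}$$
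*The mechanism is anonymous within groups.*

*Proof.* Let $\eta>0$, to be fixed below. Choose $\varepsilon$ and $\widehat W_1,\dots,\widehat W_N$ as in Proposition 2. Define the payoff schedule
$$P_g(x;y)=\kappa(x\cdot a_g^0-t_g^0)+(1-\kappa)\sum_m\widehat W_m(x;y)\,u_g^m(x)+3NR\eta|x|^2 .$$
By (1), it is nonnegative on $T$.

*Step 1: A subgradient inequality.* Let $x$ and $x'=x+h$ lie in $T$, and let $p_m$ be a slope of $\widehat W_m(\cdot\,;y)$ at $x$. Multiply (3) by $u_g^m(x')\in[0,R]$. Because $u_g^m$ is convex and $R$-Lipschitz, $\widehat W_m\ge0$, and $|p_m|\le2\eta$, we obtain
$$\widehat W_m(x';y)u_g^m(x')\ge\widehat W_m(x;y)u_g^m(x)+\left[\widehat W_m(x;y)a_g^m(x)+u_g^m(x)p_m\right]\cdot h-3R\eta|h|^2 .$$
The quadratic term in $P_g$ offsets the sum of these $N$ errors. Hence
$$P_g(x';y)\ge P_g(x;y)+a\cdot(x'-x)\quad\text{for all }x'\in T, \tag{5}$$
where
$$a=\kappa a_g^0+(1-\kappa)\sum_m\left[\widehat W_m(x;y)a_g^m(x)+u_g^m(x)p_m\right]+6NR\eta\,x. \tag{6}$$

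*Step 2: The mechanism.* Give trader $i$ of group $g$ the allocation $a_i$ defined by (6) with $x=v_i$, $y=y(\mathbf v)$, and slopes of least norm. Charge it
$$t_i=v_i\cdot a_i-P_g(v_i;y(\mathbf v)).$$
This rule is anonymous within groups. It is individually rational because $U_i(\mathbf v)=P_g(v_i;y(\mathbf v))\ge0$.

*Step 3: Envy-freeness.* If $j$ is also in group $g$, then (5) with $y=y(\mathbf v)$ gives
$$U_j(\mathbf v)=P_g(v_j;y(\mathbf v))\ge v_j\cdot a_i-t_i .$$

*Step 4: Strategy-proofness.* By property 3, the functions $\widehat W_m(\cdot\,;y(\mathbf v))$ and $\widehat W_m(\cdot\,;y(\mathbf v_{-i}))$ agree in a neighborhood of $v_i$. They therefore have the same value and the same slopes at $v_i$. Thus (5) also holds for $y=y(\mathbf v_{-i})$, with the same allocation $a_i$ and the same payoff at $v_i$. For every $x'\in T$,
$$x'\cdot a_i-t_i\le P_g(x';y(\mathbf v_{-i}))=P_g(x';y(x',\mathbf v_{-i}))=U_i(x',\mathbf v_{-i}),$$
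where the first equality uses property 3 at $x'$.

*Step 5: Feasibility.* The payment equals
$$t_i=\kappa t_g^0+(1-\kappa)\sum_m\left[\widehat W_m(v_i;y(\mathbf v))\,t_g^m(v_i)+u_g^m(v_i)\,v_i\cdot p_m\right]+3NR\eta|v_i|^2 .$$
Together with (6), property 1, and $|p_m|\le2\eta$, this gives
$$o_i=\kappa o_g^0+(1-\kappa)\sum_mw_m(\mathbf v)\,o_g^m(v_i)+e_i,\qquad|e_i|\le C\eta,$$
where $C$ depends only on $N$, $R$, and $d$. Fix $\eta=\kappa\rho/C$.

Then $o_g^0+e_i/\kappa\in O_g$. The outcome $o_i$ is a convex combination of this point, the points $o_g^m(v_i)$, and $0$, so it lies in $O_g$. Likewise, the average outcome is a convex combination of a point within $\rho$ of $z^0$, the points $z_m(\mathbf v)$ with $w_m(\mathbf v)>0$, and $0$. It therefore lies in $Z$. The last display also yields (4). ∎

### 3.3. Asymptotic optimality

**Theorem 1.** *In the setup of Section 2, including condition (1), let $d\ge2$. There is a prior-free sequence of mechanisms, anonymous within groups, with the following properties.*

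*(a) Each mechanism is strategy-proof, envy-free, individually rational, and feasible at every profile.*

*(b) For every $F$ with densities,*
$$\lim_{n\to\infty}\frac{\Pi_n(F)}n=\lim_{n\to\infty}\frac{\mathrm{OPT}_n(F)}n=V(F).$$
*In particular, $\Pi_n(F)/\mathrm{OPT}_n(F)\to1$ whenever $V(F)>0$.*

*(c) The objective per trader is at least $-o(1)$, uniformly over all profiles.*

*Proof.* Fix $N\ge2$, take the first $N$ menus of Lemma 1(b), and set $M=N$ and $\kappa=1/N$. Let $\psi_g(x)$ consist of the constant $1$ and of $o_g^m(x)$ and $\varphi_g(x,o_g^m(x))$ for $m\le N$. Then $\bar y(\mathbf v)$ records
$$\chi=1-\frac1n\sum_i\lambda_i,\qquad\hat z_m=\frac1n\sum_i\lambda_io^m_{g(i)}(v_i),\qquad\hat s_m=\frac1n\sum_i\lambda_i\varphi_{g(i)}\big(v_i,o^m_{g(i)}(v_i)\big).$$
Here $\chi$ is the share of the data discarded because of crowding. Let $s_m$ be the average that defines $\hat s_m$, with every $\lambda_i$ replaced by one. Then
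$$|\hat z_m-z_m|\le R\chi,\qquad|\hat s_m-s_m|\le R\chi. \tag{7}$$

Define a feasibility factor, a cautious estimate of the objective, and a weight for each menu:
$$b_m=\min\left\{1,\ N\big(\operatorname{dist}(\hat z_m,Z^c)-R\chi\big)^+\right\},\qquad\sigma_m=\hat s_m-R\chi,$$
$$w_m=\frac{b_me^{N\sigma_m}}{D},\qquad D=1+\sum_{l=1}^Nb_le^{N\sigma_l}.$$
If $Z$ is the whole space, set $b_m=1$. The weights are locally Lipschitz functions of $\bar y$, and these functions do not depend on $n$ or $\varepsilon$. By (7), $w_m>0$ implies $z_m\in Z$. Proposition 3 provides a cell size $\varepsilon_N$ and an admissible mechanism for every $n$.

By (4), the uniform continuity and concavity of $\varphi_g$, and (7), the objective per trader is at least
$$\sum_mw_ms_m-\iota_N\ge\sum_mw_m\sigma_m-\iota_N,$$
where $\iota_N\to0$ does not depend on $n$ or $\mathbf v$.

Put $b_0=1$, $\sigma_0=0$, and $w_0=1/D$. Whenever $w_m>0$, we have $N\sigma_m\ge\ln w_m+\ln D$. The entropy of $(w_0,\dots,w_N)$ is at most $\ln(N+1)$, and $\ln D\ge N\sigma_m$ whenever $b_m=1$. Hence, at every profile,
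$$\frac1n\sum_i\varphi_{g(i)}(v_i,o_i)\ \ge\ \max_{0\le m\le N:\ b_m=1}\sigma_m-\frac{\ln(N+1)}N-\iota_N. \tag{8}$$

Now let $N=N(n)\to\infty$ slowly enough that $n\varepsilon_{N(n)}^d\to\infty$. This choice does not involve $F$. Part (a) holds by construction. Part (c) follows from (8) with $m=0$.

For part (b), let $\bar f=\sum_g\pi_gf_g$ and $\mu(Q)=\int_Q\bar f$. The share $n_Q/n$ has mean $\mu(Q)$ and variance at most $\mu(Q)/n$. Since $\chi=\sum_Q(n_Q/n-N\varepsilon_N^d)^+$,
$$\mathbb E\chi\le\int(\bar f-N)^++\sum_Q\sqrt{\mu(Q)/n}\le\int(\bar f-N)^++(n\varepsilon_N^d)^{-1/2}\to0. \tag{9}$$

Given $\delta>0$, fix $m$ as in Lemma 1(b). By the law of large numbers, (7), and (9), we have $\hat z_m\to z(K^m,F)\in\operatorname{int}Z$ and $\sigma_m\to s(K^m,F)$ in probability. Thus $b_m=1$ with probability approaching one. The maximum in (8) is always nonnegative, so
$$\liminf_n\Pi_n(F)/n\ge V(F)-\delta .$$
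Because $\delta$ is arbitrary and $\Pi_n(F)\le\mathrm{OPT}_n(F)\le nV(F)$, part (b) follows. ∎

### 3.4. Discussion

**The role of dimension.** The assumption $d\ge2$ is used only to apply Lemma 2. The second dimension need not be economically large. Add to the market of Proposition 1 a second good whose values and costs are confined to an arbitrarily short interval. As long as types have joint densities, Theorem 1 applies.

**Comparison with clock auctions.** Our mechanism uses sealed bids. We do not claim the obvious dominance, group strategy-proofness, or privacy that clock auctions provide. With indivisible goods, envy is evaluated before the lottery is drawn. Under the profit objective, part (c) says that the deficit per trader vanishes uniformly, but a deficit can occur. Finally, Theorem 1 is a possibility result: it gives neither a rate of convergence nor an efficient algorithm.

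## 4. Extensions

Proposition 3 does not require money. Consider $d+1$ kinds of objects with supplies per agent $q_1,\dots,q_{d+1}>0$. Each agent receives a lottery $\ell\in\mathbb R_+^{d+1}$ with $\sum_k\ell_k\le1$, and the average lottery $\bar\ell$ must satisfy $\bar\ell\le q$. Being unassigned is worth zero. Utilities for the objects are nonnegative and normalized to sum to one, so a type is the vector $x$ of the first $d$ utilities.

This is a one-group instance of our setup under the linear change of coordinates
$$a=(\ell_1-\ell_{d+1},\dots,\ell_d-\ell_{d+1}),\qquad t=-\ell_{d+1}.$$
A small positive lottery satisfies (1). We identify outcomes with lotteries.

In the pseudo-market of Hylland and Zeckhauser (1979), every agent chooses from the budget set
$$B(p)=\Big\{\ell\ge0:\ \sum_k\ell_k\le1,\ p\cdot\ell\le1\Big\}.$$
Let $\ell^*(p,x)$ be type $x$'s choice, with ties broken as in Section 2.1. Prices $p\ge0$ clear the market if $\min(p,q-\bar\ell)=0$, where the minimum is taken coordinatewise.

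The pseudo-market is manipulable in finite economies. More generally, Zhou (1990) shows that strategy-proofness, symmetry, and exact efficiency are incompatible in random assignment. The next result keeps strategy-proofness and envy-freeness exact and approaches a pseudo-market equilibrium.

**Theorem 2.** *Suppose that there are at least three kinds of objects. There is a prior-free sequence of mechanisms, each using a public random draw and admissible for every realization of that draw, with the following property. If types are drawn independently from a common distribution with a density, then there are random prices $p_n\ge0$ such that, in probability,*
$$\max_i|\ell_i-\ell^*(p_n,v_i)|\to0\qquad\text{and}\qquad|\min(p_n,q-\bar\ell)|\to0 .$$

*Proof.* See Appendix A.

The random draw serves only to select one equilibrium when there are several.

## 5. Conclusions

In the convex environments studied here, with types of dimension at least two drawn from densities, a designer who does not know the distributions can offer exact dominant strategies and exact freedom from envy at a vanishing cost per trader. With one-dimensional types this is impossible in general, which explains why the clock auction of Loertscher and Marx needs a distributional assumption.

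Two questions remain open. One is the best rate of convergence and its dependence on dimension. The other is how much of the result survives if the mechanism must also be dynamic or preserve traders' privacy.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) Take a feasible, Bayesian incentive compatible, interim individually rational mechanism. Let $\bar o_g(x)$ be the average, over traders $i$ in group $g$, of $\mathbb E[o_i(x,\mathbf v_{-i})]$. Let $K_g$ be the closure of $\bar o_g(T)\cup\{0\}$, which lies in $O_g$ by convexity.

Averaging the incentive and participation constraints shows that $\bar o_g(x)$ is a best choice for $x$ in $K_g$. Hence $\bar o_g=o_g^K$ almost everywhere. Thus $z(K,F)$ is the expected average outcome and lies in $Z$. By Jensen's inequality, the expected objective is at most $ns(K,F)\le nV(F)$.

(b) Fix a countable dense subset of each $O_g$ that contains $0$. List all menus whose components are finite subsets of these sets.

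Take $K$ with $z(K,F)\in Z$ and $s(K,F)>V(F)-\delta$. For $\theta\in(0,1)$, let
$$K'_g=\big((1-\theta)K_g+\theta o_g^0\big)\cup\{0\}.$$
By (1), $(1-\theta)o_g^K(x)+\theta o_g^0$ is a best choice for $x\in T$ in $K'_g$. Hence
$$z(K',F)=(1-\theta)z(K,F)+\theta z^0\in\operatorname{int}Z,$$
and $s(K',F)>V(F)-\delta$ for small $\theta$.

Take listed menus that converge to $K'$ in the Hausdorff metric. Every limit point of type $x$'s choices is a best choice in $K'$, so the choices converge almost everywhere. Bounded convergence completes the proof. ∎

**Proof of Proposition 1.** Fix an admissible mechanism. For any two buyers, envy-freeness says that
$$U_j(\mathbf v)\ge U_i(\mathbf v)+a_i(\mathbf v)(v_j-v_i). \tag{10}$$
At a given profile, buyers' payoffs are therefore nondecreasing and 1-Lipschitz in their values. By strategy-proofness, $U_i(\cdot,\mathbf v_{-i})$ is convex, nondecreasing, and 1-Lipschitz, with subgradient $a_i(\cdot,\mathbf v_{-i})$.

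*Step 1: Raising tied values does not lower their payoff.* Let $I$ be a nonempty set of buyers, and fix all reports outside $I$. Let $D_I(x)$ be the common payoff of the members of $I$ when all have value $x$. Moving the members one at a time, and using the two Lipschitz properties, shows that $D_I$ is $2|I|$-Lipschitz.

We show by induction on $|I|$ that $D_I$ is nondecreasing, whatever the other reports. The case $|I|=1$ follows from strategy-proofness. For $|I|>1$, fix $x<1$ and $i\in I$. Let $U(h)$ and $a(h)$ be buyer $i$'s payoff and allocation when it has value $x+h$ and the other members have value $x$. Thus $U(0)=D_I(x)$.

For $h>0$, (10) gives the other members a payoff of at least $U(h)-ha(h)$. Apply the induction hypothesis to $I\setminus\{i\}$, with $i$ held at $x+h$. This yields
$$D_I(x+h)\ge U(h)-ha(h).$$
By convexity, both $(U(h)-U(0))/h$ and $a(h)$ converge to the right derivative of $U$ at zero as $h\downarrow0$. Therefore
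$$\liminf_{h\downarrow0}\frac{D_I(x+h)-D_I(x)}h\ge0 .$$
A Lipschitz function with this property is nondecreasing.

*Step 2: The distributions.* Rescale money so that $T=[0,8]$, and fix a small $\delta>0$. There are $b=n/2$ buyers, each of whom independently belongs to one of three classes.

| Class | Probability | Value under $F$ | Value under $F'$ |
|---|---|---|---|
| Low | $\frac34(1-\delta)$ | in $[1,1+\delta]$ | same as under $F$ |
| High | $\frac14(1-\delta)$ | in $[2,2+\delta]$ | in $[8-\delta,8]$ |
| Other | $\delta$ | uniform on $[0,8]$ | same as under $F$ |

Under both $F$ and $F'$, a seller's cost is uniform on $[0,8]$ with probability $\delta$ and lies in $[0,\delta]$ otherwise. On each short interval we use a continuous density that vanishes at the endpoints. All resulting densities are continuous and positive on $T$.

Couple $\mathbf v\sim F$ and $\mathbf v'\sim F'$ so that only the values of the high buyers differ. Let $n_L$, $n_H$, and $n_O$ be the numbers of buyers in the three classes. The event $n_H=0$ has exponentially small probability and outcomes are bounded, so we may disregard it. Let $r$ be the payoff of the lowest high buyer at $\mathbf v$, and let $r'$ be that of the highest high buyer at $\mathbf v'$.

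*Step 3: $r'\ge r$.* Let $x$ increase from the lowest high value in $\mathbf v$ to the highest high value in $\mathbf v'$. Give each high buyer $i$ the value $\operatorname{median}(v_i,x,v_i')$. This moves the profile from $\mathbf v$ to $\mathbf v'$.

The intervals $[v_i,v_i']$ have a common point, so at every $x$ some high buyer has value exactly $x$. Between consecutive endpoints of these intervals, a fixed set of tied buyers moves upward while all other reports stay fixed. By Step 1, the payoff of a buyer with value $x$ is nondecreasing on each such closed segment. Hence $r'\ge r$.

*Step 4: Profits.* By individual rationality, sellers make no positive payments and no buyer pays more than $8$.

At $\mathbf v$, a high buyer pays at most $2+\delta-r$. For a low buyer $j$, (10) gives $r\ge(1-\delta)a_j$. That buyer therefore pays at most $(1+\delta)a_j\le r+2\delta$.

At $\mathbf v'$, a high buyer pays at most $8-r'+\delta$. For a low buyer $j$, (10) gives $r'\ge(7-2\delta)a_j$. That buyer therefore pays at most $r'/7+2\delta$.

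Twice the profit at $\mathbf v$ plus seven times the profit at $\mathbf v'$ is thus at most
$$60n_H+4n_H(r-r')+(n_L-3n_H)(2r+r')+18\delta b+72n_O .$$
The second term is nonpositive. The third has expectation $O(\sqrt b)$, because payoffs are bounded and $n_L-3n_H$ is a sum of independent bounded variables with mean zero. Hence
$$2\Pi_n(F)+7\Pi_n(F')\le(15+90\delta)b+o(b).$$

A designer who knows the distribution can post the price $\delta$ to sellers, post the price $1$ under $F$ or $8-\delta$ under $F'$ to buyers, and ration the long side at random. This gives
$$\mathrm{OPT}_n(F)\ge(1-\delta)^2b-o(b),\qquad\mathrm{OPT}_n(F')\ge2(1-\delta)^2b-o(b).$$
The smaller of the two ratios in the proposition is therefore at most
$$\frac{15+90\delta}{16(1-\delta)^2}+o(1).$$
Taking $\delta$ small completes the proof. ∎

**Proof of Lemma 2.** Let $\mathcal M$ be the set of laws of continuous planar processes $(Y_t)_{t\in[0,1]}$ with $Y_0=0$ for which $Y_t$ and $|Y_t|^2-t$ are martingales. By the Burkholder–Davis–Gundy inequality, there is an absolute constant $C$ such that
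$$\mathbb E\max_{s\le t\le s+h}|Y_t-Y_s|^4\le Ch^2. \tag{11}$$
Let $A_r(Y)$ be the area of the closed $r$-neighborhood of $Y([0,1])$. Set $\omega(r)=\sup_{\mathcal M}\mathbb EA_r(Y)$.

We use two classical facts.

- A continuous martingale with absolutely continuous quadratic covariation is a stochastic integral with respect to a Brownian motion, possibly on an enlarged probability space (Karatzas and Shreve, 1991, Theorem 3.4.2).
- The range of a planar Brownian motion $\mathbf B$ has zero area almost surely (Lévy's theorem; Mörters and Peres, 2010, Theorem 2.24). By dominated convergence, $\mathbb EA_r(\mathbf B)\to0$ as $r\to0$.

*Step 1: $\mathbb EA_0(Y)=0$ for every law in $\mathcal M$.* Write $Y_t=\int_0^tG_s\,d\mathbf B_s$, where the matrices $G_s$ have Frobenius norm one. Divide $[0,1]$ into $k$ equal intervals $I_1,\dots,I_k$. On $I_j$, let $G^k$ be the average of $G$ over $I_{j-1}$, with $G^k=0$ on $I_1$. This process is adapted and has norm at most one. By Lebesgue's differentiation theorem and bounded convergence,
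$$\Delta_k\equiv\mathbb E\int_0^1|G_s-G_s^k|^2ds\to0 .$$
Let
$$e_j=\max_{t\in I_j}\Big|\int_{(j-1)/k}^t(G_s-G_s^k)\,d\mathbf B_s\Big|.$$
Doob's inequality gives $\sum_j\mathbb Ee_j^2\le4\Delta_k$.

Fix $r>0$. Let $N_j$ be the largest number of points of $\mathbf B(I_j)$ whose mutual distances exceed $r/\sqrt k$. The disks of radius $r/\sqrt k$ around such points cover $\mathbf B(I_j)$, and the disks of half that radius are disjoint. Brownian scaling gives
$$\pi(r/2)^2\,\mathbb EN_j\le\mathbb EA_r(\mathbf B).$$

On $I_j$, the matrix $G^k$ is constant and does not increase distances. If $e_j\le r/\sqrt k$, then $Y(I_j)$ is therefore covered by $N_j$ disks of radius $2r/\sqrt k$. These intervals contribute at most $16\,\mathbb EA_r(\mathbf B)$ to the expected area.

For each remaining interval, cover $Y(I_j)$ by a single disk centered at its starting point. By (11) and the Cauchy–Schwarz and Markov inequalities, these intervals contribute at most
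$$\frac{\pi\sqrt C}k\sum_j\Pr\big(e_j>r/\sqrt k\big)^{1/2}\le\pi\sqrt C\,\Big(\frac1k\sum_j\Pr\big(e_j>r/\sqrt k\big)\Big)^{1/2}\le\frac{2\pi\sqrt{C\Delta_k}}r .$$
Letting $k\to\infty$ and then $r\to0$ proves the claim.

*Step 2: $\omega(r)\to0$.* By (11), $\mathcal M$ is tight and the martingale properties pass to weak limits. Thus $\mathcal M$ is weakly compact.

The functional $A_r$ is upper semicontinuous in the uniform norm, because $\|Y'-Y\|_\infty\le h$ implies $A_r(Y')\le A_{r+h}(Y)$. It is bounded by $\pi(\|Y\|_\infty+r)^2$, which is uniformly integrable over $\mathcal M$ by (11). Hence $\mathbb EA_r$ is an upper semicontinuous function on $\mathcal M$. By Step 1, it decreases pointwise to zero as $r\downarrow0$. Dini's theorem makes the convergence uniform.

*Step 3: Walks.* Realize each step of the walk by running a one-dimensional Brownian motion along the segment between the two possible next positions until it hits one of them. By the martingale property, the hitting probabilities are those of the walk. A step without movement takes no time, and its branch is chosen by an independent draw.

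Let $\tau$ be the time at which the last step ends. Afterward, continue with a Brownian motion in a fixed direction. The resulting martingale $Y$ visits $X_0,\dots,X_J$ by time $\tau$, and $|Y_t-Y_0|^2-t$ is a martingale. Since $Y$ is bounded up to $\tau$, optional stopping gives $\mathbb E\tau=\mathbb E|X_J-X_0|^2$.

For each integer $j\ge0$ with $\Pr(\tau\ge j)>0$, the law of $(Y_{j+t}-Y_j)_{t\in[0,1]}$ conditional on $\tau\ge j$ belongs to $\mathcal M$. The expected area in the lemma is therefore at most
$$\omega(r)\sum_{j\ge0}\Pr(\tau\ge j)\le\omega(r)(1+\mathbb E\tau).\qquad∎$$

**Proof of Theorem 2.** *Step 1: Equilibrium in the limit.* The correspondence $B(p)$ is continuous, and at each $p$ almost every type has a unique best choice. Aggregate demand $\Lambda(p)=\int\ell^*(p,x)\,dF(x)$ is therefore continuous.

Take $\bar p>1/\min_kq_k$. By Brouwer's theorem, the map that projects $p+\Lambda(p)-q$ onto $[0,\bar p]^{d+1}$ has a fixed point $p^*$. Because $p_k\Lambda_k(p)\le1$, no coordinate of $p^*$ equals $\bar p$. Hence $\min(p^*,q-\Lambda(p^*))=0$.

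List all pairs $(p^m,c_m)$ consisting of a nonnegative rational price vector and a rational $c_m\in(0,1)$. Let $K^m=c_mB(p^m)$, from which type $x$ chooses $c_m\ell^*(p^m,x)$. Given $\delta>0$, choose $c_m$ close to one and then $p^m$ close to $p^*$. This gives an $m$ such that $z(K^m,F)<q$ in every coordinate and
$$|\min(p^m,q-z(K^m,F))|+1-c_m<\delta. \tag{12}$$

*Step 2: The mechanism.* For the first $N$ of these menus, define $M$, $\kappa$, $\chi$, $\hat z_m$, and $b_m$ as in the proof of Theorem 1. Let
$$E_m=(1-b_m)+|\min(p^m,q-\hat z_m)|+(1-c_m).$$
Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,1/N]$. Put $\tilde E_m=E_m+\xi_m$ and
$$w_m=b_m\min\Big\{1,\ N^4\big(\min_{l\ne m}\tilde E_l-\tilde E_m\big)^+\Big\}.$$
At most one weight is positive, and $w_m>0$ implies $z_m\in Z$. The Lipschitz constants of the weights are bounded independently of $\xi$. Proposition 3 therefore gives an admissible mechanism for every $\xi$, with a common cell size $\varepsilon_N$. As before, let $N=N(n)\to\infty$ with $n\varepsilon_{N(n)}^d\to\infty$, so that (9) holds.

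*Step 3: Convergence.* Let $\hat m$ minimize $\tilde E_m$, and set $p_n=p^{\hat m}$. Conditional on $\mathbf v$, the probability that some two of the $\tilde E_m$ are within $N^{-4}$ of each other is at most $\binom N2\cdot2N^{-3}\le1/N$. Outside this event, $w_{\hat m}=b_{\hat m}$.

By (12), the law of large numbers, (7), and (9), $\min_{m\le N}E_m\to0$ in probability. Since $E_{\hat m}\le\min_{m\le N}E_m+1/N$, we obtain, in probability,
$$w_{\hat m}\to1,\qquad c_{\hat m}\to1,\qquad|\min(p_n,q-\hat z_{\hat m})|\to0 .$$
The first conclusion of the theorem now follows from (4). By (4), (7), and (9), we also have $|\bar\ell-\hat z_{\hat m}|\to0$ in probability. The map $z\mapsto\min(p_n,q-z)$ is 1-Lipschitz, which gives the second conclusion. ∎
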